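# Knowing How over Linear Plans has no Small Exact Translation into S5

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satisfiability for the logic of knowing how over linear plans was recently proved NP-complete through an exponentially large translation into S5. That translation is *exact*: it defines the S5 models that can be equipped with actions so as to satisfy the given formula. We study how far it can be improved. For formulas of size $n$, the optimal worst-case size of an exact translation is $2^{\Theta(n)}$. For conjunctions of $n$ atoms, we reduce the blow-up to $n^{O(\log n)}$. We prove a matching lower bound on tree size for exact translations that, like the original, have few universal subformulas in negation normal form, however deeply their modalities are nested. Removing this restriction would separate NL from nonuniform NC¹. These bounds need no complexity assumption. Finally, unless NP ⊆ SUBEXP, satisfiability takes triply exponential time in the number $k$ of propositional symbols, and no polynomial-time translation into S5 that preserves satisfiability uses $o(2^k)$ symbols.

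## 1. Introduction

An agent *knows how* to reach a goal when some course of action is certain to take her there. Wang (2015, 2018) formalized this with a modality $\mathsf{Kh}(\psi,\chi)$ over labelled transition systems. It asserts that a single sequence of actions can be run to completion from all $\psi$-states and ends only in $\chi$-states. We write $\mathfrak L(\mathsf{Kh})$ for the resulting logic.

Areces et al. (2023) placed its satisfiability problem in $\Sigma_2^{\mathsf P}$, and Areces et al. (2026) proved it NP-complete. The latter proof translates a conjunction of knowing-how atoms into $\mathfrak L(\mathsf A)$, the logic of the universal modality, that is, S5. For $n$ positive atoms the translation contains a disjunction of $2^{n^2}$ formulas, so their algorithm guesses a part of it and never builds the whole. Yet the whole formula is informative, because it describes precisely the S5 models to which suitable actions can be added. We call such a translation *exact*. It forgets the actions, in the spirit of Lin and Reiter (1994), and so makes the input available to S5 tools such as knowledge compilation (Bienvenu et al., 2010).

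**Contributions.** We determine how small such a translation can be. To our knowledge, no superpolynomial lower bound was previously known.

For conjunctions of $n$ atoms, a blow-up of $n^{O(\log n)}$ suffices. This is optimal, in tree size, among translations that are *sparing* with $\mathsf A$ (Thm. 1). In negation normal form, these may have $n^{2-\varepsilon}$ distinct $\mathsf A$-subformulas, of which $n^{1-\varepsilon}$ may contain further modalities. The dual modality $\mathsf E$ is unrestricted. The translation of Areces et al. (2026) is sparing. A superpolynomial bound for translations with $O(n^2)$ $\mathsf A$-subformulas would imply $\mathsf{NL}\not\subseteq\mathsf{NC}^1/\mathsf{poly}$ (Prop. 1).

The closest earlier result is the lower bound of Karchmer and Wigderson (1990) on monotone formulas for connectivity. Their theorem does not apply directly, since the usual elimination of nested modalities is exponential. We adapt their argument, and the main new step is a way of simplifying formulas with nested modalities (Lemma 6).

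For arbitrary formulas of size $n$, the optimal size of an exact translation is $2^{\Theta(n)}$ (Thm. 2). Here the shape of the translation is unrestricted, and subformulas may be shared.

Lastly, we consider polynomial-time translations that preserve only satisfiability. Unless NP ⊆ SUBEXP, they cannot map $k$ propositional symbols to $o(2^k)$ symbols, while $2^{k+1}$ symbols suffice for Boolean combinations of atoms (Cor. 1). The reason is that, under the same assumption, satisfiability is triply exponential in $k$ (Thm. 3), one exponential above S5.

**Outline.** Sec. 2 recalls the two logics and defines exact translations. Sec. 3 proves the bounds, and Sec. 4 discusses what remains open.

## 2. Preliminaries

### 2.1. The logic $\mathfrak L(\mathsf{Kh})$

**Syntax.** We fix countably infinite sets $\mathsf{Prop}$ of propositional symbols and $\mathsf{Act}$ of actions.

**Definition 1.** The formulas of $\mathfrak L(\mathsf{Kh})$ are given by
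$$\varphi ::= p\mid\neg\varphi\mid\varphi\vee\varphi\mid\mathsf{Kh}(\varphi,\varphi),\qquad p\in\mathsf{Prop}.$$
The other connectives are defined as usual. The *size* $|\varphi|$ is the number of nodes in the syntax tree of $\varphi$.

An *atom* is a formula $\mathsf{Kh}(\psi,\chi)$ or $\neg\mathsf{Kh}(\psi,\chi)$ with $\psi,\chi$ propositional. Boolean combinations of atoms are called *subjective*. Logarithms are binary.

**Semantics.** A *labelled transition system* (LTS) is a triple $\langle S,(R_a)_{a\in\mathsf{Act}},V\rangle$ with $S\ne\emptyset$, $R_a\subseteq S\times S$ and $V:\mathsf{Prop}\to2^S$. A *plan* is a possibly empty sequence $a_1\dots a_m$ of actions. It is *strongly executable* at $s$ if, for each $i<m$, every state reached from $s$ by $a_1\dots a_i$ has an $a_{i+1}$-successor.

**Definition 2.** For $X,Y\subseteq S$, we write $X\preceq Y$ if some plan is strongly executable at all states of $X$ and leads from $X$ only to states of $Y$. Truth sets $[\![\varphi]\!]$ are defined as usual for symbols and connectives. The set $[\![\mathsf{Kh}(\psi,\chi)]\!]$ is $S$ if $[\![\psi]\!]\preceq[\![\chi]\!]$, and is empty otherwise. A formula is *satisfiable* if its truth set is nonempty in some LTS.

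**Definition 3.** An *ability order* on $S$ is a transitive relation on $2^S$ that contains inclusion and relates no nonempty set to $\emptyset$.

Given pairs $(X_i,Y_i)_{i\in I}$ of subsets of $S$, there is a *chain* from $X$ to $Y$ if $X\subseteq Y$, or if there are $i_1,\dots,i_m\in I$ with
$$X\subseteq X_{i_1},\quad Y_{i_1}\subseteq X_{i_2},\quad\dots,\quad Y_{i_m}\subseteq Y.$$
The next lemma isolates the construction behind the canonical model of Wang (2015).

**Lemma 1.**

1. *In every LTS, $\preceq$ is an ability order.*
2. *Let $I$ be finite, and let $Y_i\neq\emptyset$ whenever $X_i\ne\emptyset$. Put $R_{a_i}=X_i\times Y_i$ and leave the other actions empty. Then $X\preceq Y$ iff there is a chain from $X$ to $Y$.*

*In particular, every ability order on a finite nonempty set is the relation $\preceq$ of an LTS on that set.*

*Proof.* (1) The empty plan witnesses inclusions, and concatenation gives transitivity. A plan that is strongly executable at a state leads from it to at least one state.

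(2) The action $a_i$ witnesses $X_i\preceq Y_i$, so a chain yields $X\preceq Y$ by (1). For the converse we may assume $X\ne\emptyset$. An action that is executable throughout a nonempty set must be some $a_i$ such that $X_i$ contains the set. The image is then exactly $Y_i$, which is nonempty. By induction, the actions of a witness plan form a chain. ∎

### 2.2. The logic $\mathfrak L(\mathsf A)$

The only modality of $\mathfrak L(\mathsf A)$ is $\mathsf A$, and its models are pairs $\langle S,V\rangle$. The formula $\mathsf A\gamma$ is true iff $\gamma$ holds at every state, and $\mathsf E\gamma$ stands for $\neg\mathsf A\neg\gamma$. In $\mathfrak L(\mathsf{Kh})$, $\mathsf A\gamma$ abbreviates $\mathsf{Kh}(\neg\gamma,\bot)$.

A formula is in *negation normal form* (NNF) if it is built from literals, $\top$ and $\bot$ using $\wedge,\vee,\mathsf A,\mathsf E$. We identify a nonempty set of valuations with the model having one state for each of them. Trying all these models decides the satisfiability of a formula $\theta$ with $v$ symbols in time $2^{O(2^v)}|\theta|^{O(1)}$ (cf. Halpern, 1995).

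### 2.3. Exact translations

**Definition 4.** A model $\langle S,V\rangle$ *admits* an $\mathfrak L(\mathsf{Kh})$ formula $\varphi$ if $[\![\varphi]\!]\ne\emptyset$ in some LTS $\langle S,(R_a)_{a\in\mathsf{Act}},V\rangle$. An $\mathfrak L(\mathsf A)$ formula $\theta$ is an *exact translation* of $\varphi$ if the models with $[\![\theta]\!]\neq\emptyset$ are precisely those that admit $\varphi$.

The proof of Lemma 4 of Areces et al. (2026) leaves $S$ and $V$ unchanged in both directions, so their translation is exact. We use their result in the following form.

**Lemma 2.** *A model admits the conjunction of atoms*
$$\bigwedge_{i\in I}\mathsf{Kh}(\psi_i,\chi_i)\wedge\bigwedge_{j\in J}\neg\mathsf{Kh}(\psi_j,\chi_j)$$
*iff it satisfies $\theta^+=\bigwedge_{i\in I}(\mathsf A\neg\psi_i\vee\mathsf E\chi_i)$ and, for every $j\in J$, the pairs $([\![\psi_i]\!],[\![\chi_i]\!])_{i\in I}$ give no chain from $[\![\psi_j]\!]$ to $[\![\chi_j]\!]$.*

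*Proof.* The conditions are necessary by Lemma 1(1) and sufficient by Lemma 1(2). ∎

## 3. The Cost of Translating $\mathfrak L(\mathsf{Kh})$ into $\mathfrak L(\mathsf A)$

We treat three settings in turn:

- (a) exact translations of conjunctions of atoms (Secs. 3.1 and 3.2);
- (b) exact translations of arbitrary formulas (Sec. 3.3);
- (c) translations that preserve only satisfiability (Sec. 3.4).

### 3.1. An upper bound for conjunctions of atoms

**Definition 5.** Let $0<\varepsilon<1$. A translation of a conjunction of $n$ atoms is *$\varepsilon$-sparing* if it is in NNF, it has at most $n^{2-\varepsilon}$ distinct subformulas $\mathsf A\gamma$, and in at most $n^{1-\varepsilon}$ of them $\gamma$ contains a modality.

The translation of Areces et al. (2026) uses $\mathsf A$ only in $\theta^+$. Once its propositional parts are put in NNF, it is $\varepsilon$-sparing for every $\varepsilon$. The recursion of Savitch (1970) gives a much shorter formula of the same kind.

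**Lemma 3.** *Every conjunction $\varphi$ of $n\ge2$ atoms has a subjective exact translation of size $|\varphi|\cdot n^{O(\log n)}$ that is $\varepsilon$-sparing for every $\varepsilon$.*

*Proof.* Let $\Gamma$ be the set of the at most $2n$ arguments of the atoms. For $\beta,\gamma\in\Gamma$, let $\nu_0(\beta,\gamma)$ be $\bot$ if $\mathsf{Kh}(\beta,\gamma)$ is a conjunct of $\varphi$, and $\mathsf E(\beta\wedge\neg\gamma)$ otherwise. Put
$$\nu_{d+1}(\beta,\gamma)=\bigwedge_{\eta\in\Gamma}\big(\nu_d(\beta,\eta)\vee\nu_d(\eta,\gamma)\big).$$
In a given model, draw an edge from $\beta$ to $\gamma$ when $\nu_0(\beta,\gamma)$ is false. Every vertex has a loop, so $\nu_d(\beta,\gamma)$ says that no walk of length at most $2^d$ leads from $\beta$ to $\gamma$. There is a walk from $\beta$ to $\gamma$ iff there is a chain from $[\![\beta]\!]$ to $[\![\gamma]\!]$. By Lemma 2, the NNF of $\theta^+\wedge\bigwedge_{j\in J}\nu_{\lceil\log 2n\rceil}(\psi_j,\chi_j)$ is as required. ∎

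Our hard instances are the conjunctions
$$\varphi_n=\neg\mathsf{Kh}(q_0,\neg p_0)\wedge\bigwedge_{0<i<n}\mathsf{Kh}(\neg p_i,q_i).$$
Let $\Omega=\{0,\dots,n-1\}^2$, where the state $(i,j)$ makes only $q_i$ and $p_j$ true. For a model $M\subseteq\Omega$, let $G_M$ be the directed graph on $\{0,\dots,n-1\}$ whose edges are the pairs *missing* from $M$.

**Lemma 4.** *Let $M\subseteq\Omega$ contain all states $(i,i)$. Then $M$ admits $\varphi_n$ iff $G_M$ has no cycle through $0$.*

*Proof.* Every $[\![q_i]\!]$ is nonempty, so $\theta^+$ holds. Moreover, $[\![q_i]\!]\subseteq[\![\neg p_j]\!]$ iff $(i,j)\notin M$. Hence there is a chain from $[\![q_0]\!]$ to $[\![\neg p_0]\!]$ iff there is a cycle through $0$, and Lemma 2 applies. ∎

This connection explains why our lower bound restricts the use of $\mathsf A$. Recall that $\mathsf{NL}\subseteq\mathsf{NC}^1/\mathsf{poly}$ iff directed reachability has Boolean formulas of polynomial size.

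**Proposition 1.** *Conjunctions of atoms have subjective exact translations of polynomial size iff $\mathsf{NL}\subseteq\mathsf{NC}^1/\mathsf{poly}$. In that case, $O(n^2)$ distinct modal subformulas suffice for $n$ atoms.*

*Proof.* (⇐) In the proof of Lemma 3, replace the recursion by a polynomial-size formula for non-reachability, applied to the formulas $\neg\nu_0(\beta,\gamma)$.

(⇒) On the models of Lemma 4, a formula $\mathsf E\beta$ with $\beta$ propositional is a disjunction of at most $n^2$ conditions "$(i,j)\in M$". So a subjective exact translation $\theta$ of $\varphi_n$ yields a Boolean formula of size $O(n^2|\theta|)$ that detects cycles through $0$. Fixing $(0,u)$ and $(v,0)$ as the only edges at $0$ gives reachability from $u$ to $v$. ∎

### 3.2. A lower bound for conjunctions of atoms

Fix $\varepsilon$, let $n$ be sufficiently large, and let $\theta$ be an $\varepsilon$-sparing exact translation of $\varphi_n$. We first make $\theta$ monotone on two families of models. We then simplify it repeatedly, while keeping both families large.

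**Paths and colourings.** Let $h$ be the largest power of two with $h^{15}+2\le n^{\varepsilon/3}$, and put $w=h^{14}$. Thus $\log h=\Theta(\log n)$.

Let $H$ be the directed graph with a source $\sigma$, a sink $\tau$, and $h$ layers of $w$ vertices each. It has all edges from $\sigma$ to the first layer, from each layer to the next, and from the last layer to $\tau$. A *path* is a path from $\sigma$ to $\tau$ in $H$. A *colouring* gives each vertex the colour $0$ or $1$, with $\sigma$ coloured $1$ and $\tau$ coloured $0$.

We will identify the $r=hw+2$ vertices of $H$ with distinct elements of $\{1,\dots,n-1\}$. Given such an embedding, let $Z$ be $\Omega$ without $(0,\sigma)$, $(\tau,0)$ and the edges of $H$. For a path $x$ and a colouring $y$, define
$$\begin{aligned}
M_x&=Z\cup\{\text{edges of }H\text{ not on }x\},\\
M_y&=Z\cup\{\text{edges of }H\text{ from colour }1\text{ to colour }0\text{ under }y\}.
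\end{aligned}$$
The edges of $G_{M_x}$ form a cycle through $0$. In $G_{M_y}$, a walk leaving $0$ visits only vertices of colour $1$, so it never reaches $\tau$ and never returns. By Lemma 4, $\mathsf E\theta$ is false in every $M_x$ and true in every $M_y$.

**Monotone sentences.** On models $M$ with $Z\subseteq M\subseteq\Omega$, let $\mathsf A_Z\gamma$ mean that $\gamma$ holds at all states of $Z$. A *monotone formula* is built from literals and constants using $\wedge,\vee,\mathsf E,\mathsf A_Z$. It is *modal* if it begins with $\mathsf E$ or $\mathsf A_Z$. A *sentence* is built from modal formulas and constants using $\wedge$ and $\vee$, so its truth does not depend on the state.

We write $\mu(\eta)$ for the number of occurrences of modalities in $\eta$. A sentence *separates* a set $P$ of paths from a set $C$ of colourings if it is false in $M_x$ for all $x\in P$ and true in $M_y$ for all $y\in C$.

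**Lemma 5.** *For some embedding, a sentence $\eta_0$ with $\mu(\eta_0)=\mu(\theta)+1$ separates at least half of the paths from all colourings.*

*Proof.* Call a path $x$ *good* if, for every subformula $\mathsf A\gamma$ of $\theta$ that is false in $M_x$, some state of $Z$ falsifies $\gamma$ in $M_x$. Fix $x$ and choose the embedding uniformly at random. We consider each subformula $\mathsf A\gamma$.

**Case $\gamma$ propositional.** Suppose that $\gamma$ fails at some $(i,j)$ with $i,j$ distinct and nonzero. Select one such state in advance. It is an edge of $H$ with probability $O(r^2/n^2)$, and otherwise it lies in $Z$. If there is no such state, then $\gamma$ holds at all edges of $H$, so any state of $M_x$ that falsifies it lies in $Z$.

**Case $\gamma$ not propositional.** Condition on the images of the vertices of $x$, including $\sigma$ and $\tau$. These determine $M_x$. If $\mathsf A\gamma$ is false in $M_x$, select a state of $M_x$ that falsifies $\gamma$. This state lies outside $Z$ only if it is an edge of $H$ that is not on $x$. In that event, one of its two coordinates is the image of a vertex outside $x$, which has conditional probability $O(r/n)$.

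Hence $x$ fails to be good with probability at most
$$n^{2-\varepsilon}\,O(r^2/n^2)+n^{1-\varepsilon}\,O(r/n)=o(1).$$
So some embedding makes at least half of the paths good.

Let $\eta_0$ be $\mathsf E\theta$ with each $\mathsf A$ replaced by $\mathsf A_Z$. Since $\theta$ is in NNF, the replacement can only enlarge truth sets, so $\eta_0$ is true in every $M_y$. If $x$ is good, induction on subformulas shows that the replacement changes no truth set in $M_x$. Thus $\eta_0$ is false there. ∎

**Simplifying a sentence.** We fix this embedding. Let $\lambda(\eta)$ be the largest value of $\mu$ on a modal subformula of $\eta$. Choose an integer $c$, depending only on $\varepsilon$, with $n^2\,(3/(2h))^c\le2/3$. The *potential* of $\eta$ is
$$\Phi(\eta)=\mu(\eta)\,\lambda(\eta)^c.$$
A sentence that separates two nonempty sets contains a modality, so its potential is at least $1$.

Expanding a modality over all states can multiply $\mu$ by $n^2$. We do this only after removing the large modal formulas in its scope, so that the fall in $\lambda$ pays for the expansion.

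**Lemma 6.** *Let $\eta$ separate nonempty sets $P$ and $C$, with $\mu(\eta)\ge2$. There are a real $g\in[3/2,h]$ and a sentence $\eta'$ that separates some $P'\subseteq P$ from some $C'\subseteq C$, such that*
$$|P'|\ge\frac{|P|}{4g},\qquad|C'|\ge\frac{|C|}{4g},\qquad\Phi(\eta')\le\frac{\Phi(\eta)}{g}.$$

*Proof.* Let $\xi$ be an occurrence of a sentence inside a separating sentence. If $\xi$ is true for all current paths, we can replace it by $\top$. If it is false for all current colourings, we can replace it by $\bot$. Separation is preserved by monotonicity, and in either case we call $\xi$ *removable*. Neither a removal nor a passage to a subsentence increases $\lambda$.

To *test* $\xi$, we keep at least half of the paths and half of the colourings so that $\xi$ is constant on each set. Afterwards, $\xi$ either separates the two sets or is removable.

Put $s=\mu(\eta)$. The *children* of a conjunction or disjunction of sentences are its two operands. The children of a modal formula are the maximal occurrences of modal formulas in its scope. As in formula balancing (Spira, 1971), descend from $\eta$ to a sentence $\xi$ with $\mu(\xi)>2s/3$, all of whose children have $\mu\le2s/3$.

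If $\xi$ is a conjunction or disjunction, one child has $s/3<\mu\le2s/3$. We test this child, and then either pass to it or remove it. The result has $\mu\le2s/3$, so $g=3/2$ works.

If $\xi$ is modal, we test $\xi$. If it becomes removable, we remove it and again take $g=3/2$. Otherwise $\xi$ separates the remaining sets $P_1$ and $C_1$. Let $\xi_1,\xi_2,\dots$ be its children, and put $s_i=\mu(\xi_i)$, so that $\sum_is_i<s$. Call $\xi_i$ *heavy* if $s_i\ge s/h$.

**Case 1:** *some heavy $\xi_i$ is false on at least a fraction $s_i/(2s)$ of $P_1$, and true on at least that fraction of $C_1$.* Keep these paths and colourings, and take $\eta'=\xi_i$ and $g=s/s_i$. Then $g\in[3/2,h]$ and all three inequalities hold.

**Case 2:** *there is no such child.* For each heavy $\xi_i$, discard either the paths on which it is false or the colourings on which it is true, choosing a side where the fraction is below $s_i/(2s)$. At least half of $P_1$ and half of $C_1$ remain. All heavy children are now removable. Removing them gives a separating sentence $\mathsf E\gamma$ or $\mathsf A_Z\gamma$. We take $g=3/2$, and it remains to lower the potential.

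If $\gamma$ is propositional, this sentence has $\mu=1\le s/2$ and serves as $\eta'$. Otherwise some child is not heavy, so $s/h>1$. For $\omega\in\Omega$, let $\gamma_\omega$ be $\gamma$ with every literal outside the modalities replaced by its value at $\omega$. On our models,
$$\mathsf E\gamma\equiv\bigvee_{(i,j)\in\Omega}\big(\mathsf E(q_i\wedge p_j)\wedge\gamma_{(i,j)}\big),\qquad\mathsf A_Z\gamma\equiv\bigwedge_{\omega\in Z}\gamma_\omega.$$
Let $\eta'$ be the appropriate right-hand side. Then $\mu(\eta')\le n^2s$ and $\lambda(\eta')\le s/h$. Since $\lambda(\eta)\ge\mu(\xi)>2s/3$, we get
$$\Phi(\eta')\le n^2\,(3/(2h))^c\,\Phi(\eta)\le\tfrac23\Phi(\eta).\qquad∎$$

Discarding a few paths or colourings, as in Case 2, resembles the removal of error rows and columns by Garg et al. (2018).

**Restoring density.** The next two lemmas adapt the argument of Karchmer and Wigderson (1990), in the layered setting also used by Raz and McKenzie (1999).

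A *position* is a triple $(L,P,C)$ consisting of a nonempty interval of layers, a nonempty set of paths and a nonempty set of colourings, such that:

- distinct paths of $P$ differ on $L$;
- for all $x\in P$ and $y\in C$, the vertices of $x$ before $L$ have colour $1$ under $y$, and those after $L$ have colour $0$.

Its *density* is $|P|/w^{|L|}$, and its *deficiency* is $hw-\log|C|$.

**Lemma 7.** *If $(L,P,C)$ has density greater than $1/w$, then every sentence $\eta$ that separates $P$ from $C$ has $\mu(\eta)\ge2$.*

*Proof.* Suppose that $\mu(\eta)\le1$. As $\eta$ is not constant, it is equivalent to $\mathsf E\beta$ with $\beta$ propositional. Take $y\in C$ and a state $\omega\in M_y$ that satisfies $\beta$. Then $\omega\notin M_x$ for all $x\in P$. So $\omega$ is an edge from colour $1$ to colour $0$ that lies on every path of $P$.

By the definition of a position, $\omega$ lies neither wholly before nor wholly after $L$. Hence it has an endpoint in $L$. All paths of $P$ pass through that vertex, so the density is at most $1/w$. ∎

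**Lemma 8.** *Let $(L,P,C)$ be a position with $|L|$ even, density at least $\alpha=h^{-5}/4$, and deficiency $D\le h^7-32h^6$. There is a position $(L',P',C')$ with $|L'|=|L|/2$, $P'\subseteq P$ and $C'\subseteq C$, of density at least $h^{-3}$ and deficiency at most $D+32h^6$.*

*Proof.* Split $L$ into two equal intervals. Each member of $P$ is determined by a left half and a right half, and each half has $K=w^{|L|/2}$ possible values. Call a half *rich* if it belongs to at least $\alpha K/4$ members of $P$.

At most $\alpha K^2/2$ members have a half that is not rich. So at least $\alpha K^2/2$ members have two rich halves, and one side has at least $K\sqrt{\alpha/2}$ rich halves. Assume it is the left side. The other case is symmetric, with colour $1$ in place of colour $0$.

Sample $32h^5$ right halves, uniformly and independently among all $K$. A rich left half is *hit* if it forms a member of $P$ with one of the samples. It is missed with probability at most $(1-\alpha/4)^{32h^5}\le e^{-2}$. By Markov's inequality, more than half of the rich left halves are missed with probability at most $2e^{-2}<1/2$.

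Now reveal the at most $16h^6$ sampled vertices one by one. Each is uniform in its layer and independent of the earlier ones. After each vertex, keep only the colourings that give it colour $0$. Call a vertex *bad* if fewer than a quarter of the current colourings give it colour $0$.

For a uniformly chosen current colouring, the colour of a bad vertex has entropy below $5/6$. By subadditivity of entropy, there are at most $6h^7$ bad vertices as long as the deficiency is at most $h^7$. A vertex that is not bad raises the deficiency by at most $2$, so this condition holds until the first bad vertex is drawn. The probability of ever drawing one is therefore at most
$$16h^6\cdot6h^7/w=96/h<1/2.$$

Fix samples for which neither failure occurs. Let $L'$ be the left interval, and let $C'$ be the set of remaining colourings. For each rich left half that is hit, put into $P'$ one member of $P$ that combines it with a sample. All sampled vertices have colour $0$ throughout $C'$, so $(L',P',C')$ is a position. Its deficiency is at most $D+32h^6$, and its density is at least $\frac12\sqrt{\alpha/2}\ge h^{-3}$. ∎

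**Theorem 1.** *Fix $0<\varepsilon<1$. Every $\varepsilon$-sparing exact translation of $\varphi_n$ contains $n^{\Omega(\log n)}$ occurrences of modalities. Hence the optimal worst-case blow-up of $\varepsilon$-sparing exact translations of conjunctions of $n$ atoms is $n^{\Theta(\log n)}$.*

*Proof.* Start with the sentence $\eta_0$ and the two sets of Lemma 5, and let $L$ consist of all $h$ layers. This position has density at least $1/2$ and deficiency $0$. We perform $\log h$ rounds, each beginning with density at least $h^{-3}$.

In a round, we apply Lemma 6 until the product $\Lambda$ of the factors $4g$ first reaches $h$. Then $h\le\Lambda\le4h^2$. The density stays at least $h^{-5}/4>1/w$, so Lemma 7 guarantees that Lemma 6 remains applicable. Since $4g\le g^5$ for $g\ge3/2$, the potential is divided by at least $\Lambda^{1/5}\ge h^{1/5}$.

We finish the round with Lemma 8, which halves $L$ and restores the density without changing the sentence. A round adds at most $\log(4h^2)+32h^6$ to the deficiency. The total over all rounds is $O(h^6\log h)$, so the hypothesis of Lemma 8 on the deficiency always holds.

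The final potential is at least $1$. Therefore
$$(\mu(\theta)+1)^{c+1}\ge\Phi(\eta_0)\ge h^{(\log h)/5}=n^{\Omega(\log n)}.$$
As $c$ is a constant, the first claim follows. The second follows from $|\varphi_n|=O(n)$ and Lemma 3. ∎

### 3.3. Arbitrary formulas

Once $\mathsf{Kh}$ may be nested, the abilities of the agent can name a valuation, and a formula can say that this valuation is absent. For $m\ge3$, let
$$\delta_m=\mathsf A\bigvee_{i=1}^m\big(p_i\leftrightarrow\neg\mathsf{Kh}(p_i,\neg p_i)\big).$$

**Theorem 2.** *Every exact translation of $\delta_m$ has at least $2^m$ distinct modal subformulas. Every formula $\varphi$ has an exact translation of size $2^{O(|\varphi|)}$. Hence the optimal worst-case size of exact translations of formulas of size $n$ is $2^{\Theta(n)}$.*

*Proof.* In an LTS, let $b\in\{0,1\}^m$ list the truth values of the atoms $\mathsf{Kh}(p_i,\neg p_i)$. Then $\delta_m$ says that no state has valuation $b$. So the model $Q=\{0,1\}^m$ does not admit $\delta_m$.

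However, $Q\setminus\{b\}$ admits $\delta_m$ for every $b$. Since $m\ge3$, each literal holds somewhere in this model, and $[\![p_j]\!]\not\subseteq[\![p_i]\!]$ for $i\ne j$. By Lemma 2, we can add actions that make $\mathsf{Kh}(p_i,\neg p_i)$ true exactly when $b_i=1$.

Let $\theta$ be an exact translation, written with $\mathsf A$ as its only modality. It is false throughout $Q$. Following the selection argument of Ladner (1977), choose one state falsifying $\gamma$ for each distinct subformula $\mathsf A\gamma$ that is false in $Q$. Suppose that some state $b$ is not chosen. By induction on subformulas, deleting $b$ changes no truth value at the other states. Then $\theta$ is false throughout $Q\setminus\{b\}$, a contradiction. So all $2^m$ states are chosen, whereas $|\delta_m|=O(m)$.

For the upper bound we use the case distinction of Areces et al. (2026, Thm. 2). Assign truth values to the $\mathsf{Kh}$-subformulas of $\varphi$, and let $\gamma'$ denote $\gamma$ with its maximal $\mathsf{Kh}$-subformulas replaced by their values. For each subformula $\mathsf{Kh}(\psi,\chi)$, take $\mathsf{Kh}(\psi',\chi')$ or its negation, according to the assigned value. Conjoin these atoms with $\neg\mathsf{Kh}(\varphi',\bot)$.

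This conjunction holds in an LTS iff the assignment is correct and $[\![\varphi]\!]\ne\emptyset$. We apply Lemma 3 to each of the at most $2^{|\varphi|}$ conjunctions and take the disjunction of the results. ∎

### 3.4. Translations that preserve only satisfiability

Both logics are NP-complete, so a polynomial-time translation exists if we ask only for equisatisfiability. We now bound the number of symbols it needs.

Let $Q_k=\{0,1\}^k$ be the set of valuations of $k$ symbols. Put
$$N=2^k,\qquad B_k=\binom{2N}{N}=2^{\Theta(2^k)}.$$
A formula over these symbols can be evaluated on any nonempty $U\subseteq Q_k$ equipped with an ability order, using the clauses of Def. 2.

**Lemma 9.** *A formula over $k$ symbols is satisfiable iff its truth set is nonempty for some nonempty $U\subseteq Q_k$ and some ability order on $U$.*

*Proof.* (⇐) This follows from Lemma 1.

(⇒) Given an LTS, let $U$ be the set of valuations of its states. Relate two subsets of $U$ when their preimages in $S$ are related by $\preceq$. This is an ability order. By induction, each truth set in the LTS is the preimage of the corresponding truth set in $U$. ∎

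Achilleos et al. (2012) obtain parameterized lower bounds for the modal logic K by encoding many propositional symbols as modal formulas over few symbols. We do the same with an antichain of atoms. Antichains of sets play a similar role in Foucaud et al. (2024). The obstacle here is that plans compose, and we avoid it by making every nontrivial step increase cardinality. Let
$$F_k=\{(X,Y): X,Y\subseteq Q_k,\ |Y|=|X|+1,\ X\not\subseteq Y\}.$$
By Vandermonde's identity,
$$|F_k|=\binom{2N}{N+1}-N2^{N-1}=(1-o(1))B_k.$$

**Lemma 10.** *For every $T\subseteq F_k$, some ability order on $Q_k$ has intersection $T$ with $F_k$.*

*Proof.* Let $X\preceq Y$ iff $X\subseteq Y$, or $|Y|\ge|X|+2$, or $(X,Y)\in T$. If $X\preceq Y$ and $X\ne Y$, then $|X|<|Y|$. So no nonempty set is related to $\emptyset$. Two consecutive steps between distinct sets raise the cardinality by at least two, which gives transitivity. A pair in $F_k$ can satisfy only the third clause. ∎

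For the upper bound we use the theorem of Kleitman (1969): the number of monotone Boolean functions of $d$ variables is $2^{(1+o(1))\binom d{\lfloor d/2\rfloor}}$. We write $\mathsf{SUBEXP}=\bigcap_{a>0}\mathsf{DTIME}(2^{n^a})$.

**Theorem 3.**

1. *Satisfiability of $\mathfrak L(\mathsf{Kh})$ formulas $\varphi$ with $k$ symbols is decidable in time $2^{(1+o(1))B_k}|\varphi|^{O(1)}$.*
2. *Propositional satisfiability reduces in polynomial time to satisfiability of subjective formulas, so that inputs with at most $|F_k|=(1-o(1))B_k$ symbols yield outputs with at most $k$ symbols.*
3. *Unless $\mathsf{NP}\subseteq\mathsf{SUBEXP}$, satisfiability is not decidable in time $2^{2^{o(2^k)}}|\varphi|^{O(1)}$, even for subjective formulas.*

*Proof.* (1) An ability order on $U$ is a monotone function of the $2|U|\le2N$ bits that describe $U\setminus X$ and $Y$. We list all monotone functions by visiting the arguments in order of weight and branching on each value that is not already forced to be $1$. No branch is a dead end, so this costs $2^{O(N)}$ per function.

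For each $U$ and each function, we check Def. 3 and evaluate $\varphi$ in time $2^{O(N)}|\varphi|^{O(1)}$. The procedure is correct by Lemma 9. The time bound follows from Kleitman's theorem and $N=o(B_k)$.

(2) Given a propositional formula with $\ell$ symbols, take the least $k\geq 1$ with $|F_k|\ge\ell$. Then $2^k=O(\log\ell)$, so $F_k$ can be listed in polynomial time. Assign distinct pairs $(X,Y)\in F_k$ to the symbols. Replace each symbol by $\mathsf{Kh}(\beta_X,\beta_Y)$, where $\beta_X$ and $\beta_Y$ are disjunctive normal forms defining $X$ and $Y$.

A model of the result gives a satisfying assignment, because atoms have the same value at all states. Conversely, every assignment is realized by an LTS, by Lemmas 10 and 1.

(3) Since $2^k=O(\log\ell)$ in (2), such an algorithm would decide propositional satisfiability in time $2^{\ell^{o(1)}}$ times a polynomial. This implies $\mathsf{NP}\subseteq\mathsf{SUBEXP}$. ∎

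**Corollary 1.** *Subjective $\mathfrak L(\mathsf{Kh})$ formulas with $k$ symbols can be translated in polynomial time into equisatisfiable $\mathfrak L(\mathsf A)$ formulas with at most $2^{k+1}$ symbols. Unless $\mathsf{NP}\subseteq\mathsf{SUBEXP}$, this cannot be done with $o(2^k)$ symbols.*

*Proof.* A translation with $o(2^k)$ symbols, followed by the algorithm of Sec. 2.2, would contradict Thm. 3(3).

For the upper bound, the NP-membership result of Areces et al. (2026) and the Cook–Levin theorem give, in polynomial time, a propositional formula $\beta$ equisatisfiable with the input $\varphi$. If $\beta$ has at least $4^N$ symbols, then $2^{O(N)}$ is polynomial in $|\varphi|$. In that case we replace $\beta$ by a direct encoding of Lemma 9, with a symbol $z_{X,Y}$ for each pair $X,Y\subseteq Q_k$.

This encoding is a disjunction over all nonempty $U\subseteq Q_k$. The disjunct for $U$ says that the $z_{X,Y}$ with $X,Y\subseteq U$ form an ability order, and that $\varphi$ holds when its atoms are replaced by the corresponding symbols. The encoding has size $2^{O(N)}|\varphi|$, and we may replace $z_{\emptyset,\emptyset}$ by $\top$.

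In either case, $\beta$ now has $\ell<4^N$ symbols. Take $\lceil\log(\ell+1)\rceil\le2^{k+1}$ new symbols. For $1\le i\le\ell$, replace the $i$th symbol of $\beta$ by $\mathsf E\gamma_i$, where $\gamma_i$ describes the valuation with binary code $i$. Every assignment is realized by a set of valuations, which we keep nonempty by including the valuation with code $0$. ∎

**Example 1.** We have $|F_2|=24$, $|F_3|=10{,}416$ and $|F_4|=565{,}198{,}432$. Thus four symbols of $\mathfrak L(\mathsf{Kh})$ suffice to encode any propositional instance with half a billion symbols. An $\mathfrak L(\mathsf A)$ formula with four symbols can be decided by inspecting $65{,}535$ models.

## 4. Final Remarks

The algorithm of Areces et al. (2026) avoids constructing its translation, and our bounds show that no exact replacement has polynomial size in general. The optimal size is exponential for arbitrary formulas. For conjunctions of atoms it is quasi-polynomial among sparing translations. The two bounds react differently to the sharing of subformulas. The formula of Lemma 3 has only polynomially many distinct subformulas, so an implementation can store it as a graph. The bound of Thm. 2 holds for that representation as well.

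Two questions remain open. By Prop. 1, allowing $O(n^2)$ $\mathsf A$-subformulas in Thm. 1 would separate complexity classes, but we do not know whether the allowance of $n^{1-\varepsilon}$ for those containing modalities can be raised to $n^{2-\varepsilon}$. We also do not know whether the lower bound of Cor. 1 follows from $\mathsf P\ne\mathsf{NP}$ alone.
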